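\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bD{{\mathbf D}}\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}\def\bG{{\mathbf G}}\def\bI{{\mathbf I}}\def\bP{{\mathbf P}}
\def\bR{{\mathbf R}}\def\bU{{\mathbf U}}\def\bV{{\mathbf V}}\def\bW{{\mathbf W}}
\def\bX{{\mathbf X}}\def\bY{{\mathbf Y}}\def\bZ{{\mathbf Z}}
\def\ba{{\mathbf a}}\def\bb{{\mathbf b}}\def\be{{\mathbf e}}\def\bff{{\mathbf f}}
\def\bg{{\mathbf g}}\def\bh{{\mathbf h}}\def\br{{\mathbf r}}\def\bs{{\mathbf s}}
\def\bv{{\mathbf v}}\def\bw{{\mathbf w}}\def\bx{{\mathbf x}}\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bPhi{{\mathbf\Phi}}\def\bGam{{\mathbf\Gamma}}\def\bTh{{\mathbf\Theta}}
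\def\cK{{\mathcal K}}\def\CC{{\mathbb C}}\def\EE{{\mathbb E}}
\def\Tr{\operatorname{Tr}}\def\diag{\operatorname{diag}}\def\dist{\operatorname{dist}}

\begin{document}
\title{Order-Optimal Precoding for Sparsity-Aware Multiple Access Based on Six Fast Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In precoded multiple access for small packets, the base station recovers a
block-sparse vector through a dictionary whose blocks are Kronecker products of
precoders and channel vectors. We determine how many active users such a
dictionary can support with the restricted isometry property (RIP), and we attain
this limit with precoders that are applied in near-linear time. The precoders are
cut from a product of six randomly signed fast Fourier transforms. We prove that
$T$ rows of this product preserve the norm of any vector with the same tail bound
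as a dense Gaussian matrix. For one antenna and scalar blocks, this gives
$T\times N$ RIP matrices with the optimal $T=O(K\log(eN/K))$ rows, and
Johnson--Lindenstrauss embeddings of optimal dimension, that are applied in time
$O(N\log N+T\log^9T)$ at every sparsity $K$. Earlier constructions were both
optimal and near-linear only for $K$ up to about $\sqrt N$. We then quantify the
gain from $M$ fading antennas and prove a matching necessary condition for all
precoders and channels. With $N$ online users, packets of $d$ symbols and frames of
$T$ slots, the largest RIP order in the polynomial regime is
$MT/[(d+\ln N)\min\{M,\ln N\}]$ up to constant factors.
\end{abstract}

\begin{IEEEkeywords}
small packet, precoding, block-sparsity, restricted isometry, massive MIMO, fast
Johnson--Lindenstrauss transform
\end{IEEEkeywords}

\section{Introduction}

When many terminals occasionally send short packets, scheduling can cost more than
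the data. Xie, Yin, Chen and Wang \cite{xie1,xie2} proposed to dispense with it.
Each of $N$ online users spreads its $d$ symbols over $T$ slots with its own
precoder $\bP_n$. A base station (BS) with $M$ antennas then solves a block-sparse
linear system whose dictionary has blocks $\bP_n\otimes\bh_n$, where $\bh_n$ is the
channel of user $n$. The receiver is block orthogonal matching pursuit (BOMP), or a
version with interference cancellation (ICBOMP).

The precoders are the only part of this dictionary that can be chosen, and
\cite{xie1} raises the question of how to choose them. Its coherence analysis
certifies at most two active users in the tabulated examples, while its simulations
serve up to 32. Its precoders are dense random matrices, so the cost of correlating
the residual with the dictionary grows with the product of $N$ and $T$. Two
questions follow. How many users can the best precoders support? Can that number be
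reached with precoders that have a fast transform?

We study both questions for the restricted isometry property (RIP), which
guarantees stable recovery for all active sets at once \cite{em}. The second one
contains a known problem of compressive sensing (CS). For $M=d=1$ it asks for a
matrix with the RIP of order $K$, only $O(K\log(eN/K))$ rows, and near-linear
multiplication time.

Our contributions are the following.
\begin{enumerate}
\item \emph{Fast precoders with Gaussian concentration:} A product of six randomly
signed fast Fourier transforms (FFTs) preserves norms as well as a Gaussian matrix,
with no logarithmic loss in the number of rows (Theorem~\ref{th.jl}). This gives
near-linear-time RIP matrices of optimal size at every sparsity, and
Johnson--Lindenstrauss (JL) embeddings of optimal dimension for any number of
points.

\item \emph{Gain from the antennas:} For arbitrary precoders, $M\ge C\ln(Nd)$
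Rayleigh-fading antennas multiply the RIP order by a factor proportional to
$M/\ln(eN/K)$ (Theorem~\ref{th.ant}).

\item \emph{A matching limit:} We prove a necessary condition for all precoders and
all channels (Theorem~\ref{th.conv}). Together these results give the scaling law of
the system (Theorem~\ref{th.law}). BOMP and a restarted ICBOMP serve a constant
fraction of the resulting number of users (Proposition~\ref{pr.bomp}).
\end{enumerate}

Fast sensing matrices have a long history. Subsampled Fourier matrices have the RIP
with $O(K\log^2K\log N)$ rows \cite{rv,hr}, and an extra logarithm is unavoidable
for subsampled Walsh--Hadamard matrices \cite{blasiok}. The bound for partial random
circulants is $O(K\log^2K\log^2N)$ \cite{kmr}. Following the fast JL transform of
Ailon and Chazelle \cite{ac}, the optimal number of rows was reached in near-linear
time by Ailon and Liberty \cite{al}, Ailon and Rauhut \cite{ar}, and Jain et al.\
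\cite{jain}. All three require the sparsity, or the logarithm of the number of
points, to be at most about $\sqrt N$. The same barrier appears in \cite{mrw}, even
for the weaker null space property. The method of \cite{bk} goes further only when
many vectors are processed together. See also \cite{chiclana} for a recent
construction in a smaller range. To our knowledge, no optimal near-linear-time
construction was known for $K=N^\alpha$ with $1/2<\alpha\le1$.

Our proof builds on the fourth-moment method of \cite{al}. It also uses the
splitting argument of Krahmer and Ward \cite{kw}, and it is related to the
observation of \cite{dms} that two random convolutions produce nearly Gaussian order
statistics. Up to a permutation of rows, the Kronecker dictionary is the fusion frame
measurement model of \cite{bkr,adr}, with which we compare in Remark~\ref{rm.adr}.

Section~\ref{sec.model} states the model, and Section~\ref{sec.alg} describes the
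precoders and the receiver. The guarantees are in Section~\ref{sec.guar}.
Section~\ref{sec.disc} discusses their scope, and Section~\ref{sec.conc} concludes.
The longer proofs are in the appendices.

Notation: $\|\cdot\|_p$ is the vector $p$-norm, $\|\cdot\|$ the spectral norm, and
$\|\cdot\|_F$ the Frobenius norm. We write $\otimes$ for the Kronecker product,
$\circ$ for the entrywise product, and $[N]=\{1,\dots,N\}$. A subscript
$S\subseteq[N]$ selects the blocks indexed by $S$. The letters $C$ and $c$ denote
positive absolute constants that may change between occurrences. We assume $N\ge3$
and $1\le K\le N$, and we put
\[
L:=\ln(eN/K).
\]

\section{System Model}\label{sec.model}

We use the uplink of \cite{xie1}, under the following assumptions.
\begin{enumerate}
\item There are $N$ single-antenna users, of which an unknown set of $N_a$ is active.
\item Frames of $T$ slots are synchronized, and the channels are constant in a frame.
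\item The BS knows every precoder $\bP_n\in\CC^{T\times d}$ and every channel
$\bh_n\in\CC^M\setminus\{\mathbf 0\}$.
\end{enumerate}
We speak of \emph{Rayleigh fading} when the entries $h_{mn}$ are i.i.d.\
$\mathcal{CN}(0,1)$ and independent of the precoders.

Let $\bs_n\in\CC^d$ be the packet of user $n$ multiplied by its received amplitude
$\sqrt{\rho_0}\|\bh_n\|_2$, where $\rho_0$ is the signal-to-noise ratio. For an
inactive user, $\bs_n=\mathbf 0$. The vectorized frame is
\begin{equation}\label{eq.model}
\by=\bB\bs+\bz,\qquad \bB=[\bB_1,\dots,\bB_N],\qquad
\bB_n=\bP_n\otimes\frac{\bh_n}{\|\bh_n\|_2},
\end{equation}
where $\bz$ is noise. We also write $\bP=[\bP_1,\dots,\bP_N]$. The block restricted
isometry constant is
\[
\delta_K(\bB):=\max_{|S|\le K}\|\bB_S^H\bB_S-\bI\|,
\]
and $\delta_K(\bP)$ is defined in the same way.

Let $\bs^{(m)}$ have blocks $h_{mn}\bs_n/\|\bh_n\|_2$. Antenna $m$ receives the
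signal $\bP\bs^{(m)}$, so $\|\bB\bs\|_2^2=\sum_m\|\bP\bs^{(m)}\|_2^2$. Since
$\sum_m\|\bs^{(m)}\|_2^2=\|\bs\|_2^2$, every channel satisfies
\begin{equation}\label{eq.inherit}
\delta_K(\bB)\le\delta_K(\bP).
\end{equation}
The same observation, with the two Kronecker factors exchanged, appears in
\cite{bkr}.

\section{Algorithms For Precoding And Data Recovery}\label{sec.alg}

\subsection{FFT Precoders}

\begin{enumerate}
\item \emph{Transform length:} Let $Q\ge4$ be the smallest power of two such that
\begin{equation}\label{eq.Q}
Q\ge Nd\qquad\text{and}\qquad Q\ge T\ln^8Q .
\end{equation}
Let $\bF$ be the unitary Fourier or Walsh--Hadamard matrix of size $Q$. The proofs
use only that $\bF$ is unitary with entries of modulus $Q^{-1/2}$.

\item \emph{Scrambling:} Draw diagonal matrices $\bD_1,\dots,\bD_6$ whose diagonal
entries are independent uniform signs, and set
\[
\bU=(\bF^H\bD_6\bF)\,\bD_5\,(\bF^H\bD_4\bF)\,\bD_3\,(\bF^H\bD_2\bF)\,\bD_1 .
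\]

\item \emph{Row selection:} Let $\bR$ keep the first $T$ coordinates, and set
$\bPhi=\sqrt{Q/T}\,\bR\bU$.

\item \emph{Output:} $\bP$ consists of the first $Nd$ columns of $\bPhi$. User $n$
stores the $n$-th group of $d$ columns.
\end{enumerate}

By \eqref{eq.Q}, $Q=O(Nd+T\log^8(2T))$. A product with $\bP$ or $\bP^H$ takes six
transforms of length $Q$, and a product with $\bB$ or $\bB^H$ takes $6M$. The
correlation step of BOMP therefore costs $O(MQ\log Q)$ operations. Direct evaluation
with dense precoders costs order $NT(M+d)$.

\subsection{Restarted ICBOMP}

An iteration of BOMP selects the block that maximizes $\|\bB_n^H\br\|_2$ for the
current residual $\br$, and then refits all selected blocks by least squares. As in
\cite{xie1}, each packet carries an error-correcting code and an ideal check, which
accepts a decoded packet exactly when it was transmitted. Given a bound $k\ge N_a$,
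the receiver repeats the following steps while $k\ge1$.
\begin{enumerate}
\item Run BOMP on $\by$ for $872k$ iterations, starting from the empty set.
\item Decode the estimated block of every user that has not yet been accepted.
\item Subtract from $\by$ the contribution of each newly accepted packet, and replace
$k$ by $\lfloor k/2\rfloor$.
\end{enumerate}
This is the cancellation principle of ICBOMP, applied between runs of BOMP. The
constant $872$ is not optimized.

\section{Data Recovery Guarantees}\label{sec.guar}

\subsection{Concentration Of The FFT Precoders}

The following theorem is our main result. It is proved in Appendix~\ref{app.jl}.

\begin{theorem}\label{th.jl}
Let $Q\ge4$ and $Q\ge T\ln^8Q$. With probability at least $1-1/Q$, the pair
$(\bD_2,\bD_6)$ has the following property. For every unit vector $\bx\in\CC^Q$ and
every $1\le u\le T$,
\begin{equation}\label{eq.jl}
\Pr\Big\{\big|\|\bPhi\bx\|_2-1\big|>C\sqrt{u/T}\Big\}\le e^{-u},
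\end{equation}
where the probability is over $\bD_1,\bD_3,\bD_4,\bD_5$.
\end{theorem}

Up to the value of $C$, \eqref{eq.jl} is the tail bound of a Gaussian matrix with
$T$ rows. Logarithms enter only the internal length $Q$, which can be enlarged by
zero padding.

\begin{corollary}\label{co.rip}
Let $0<\delta\le1/2$ and $1\le k\le N$. If $T\ge C\delta^{-2}k\,[d+\ln(eN/k)]$, then
the FFT precoders satisfy $\delta_k(\bP)\le\delta$ with probability at least $1-2/N$.
\end{corollary}

\begin{IEEEproof}
For each set of $k$ blocks, take a $1/4$-net of the unit sphere supported on it. The
nets have at most $(eN/k)^k9^{2kd}$ points in total. Apply \eqref{eq.jl} to these
points with $u=5k[d+\ln(eN/k)]$. The union bound is at most $(eN/k)^{-k}\le1/N$. The
claim follows because the norm of a Hermitian matrix is at most twice the largest
modulus of its quadratic form on a $1/4$-net.
\end{IEEEproof}

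\begin{remark}\label{rm.cs}
For $d=1$, Corollary~\ref{co.rip} gives $T\times N$ matrices with
$\delta_K\le\delta$ and $T=O(\delta^{-2}K\ln(eN/K))$ for every $K$. They and their
adjoints are applied in time $O(N\log N+T\log^9T)$, which is $O(N\log N)$ whenever
$T\le N/\ln^8N$. Likewise, a union bound in \eqref{eq.jl} embeds any $q$ points of
$\CC^N$ with distortion $1\pm\epsilon$ into $T=O(\epsilon^{-2}\ln q)$ dimensions, in
the same time per point. This is the dimension of the JL lemma, whose optimality is
proved in \cite{ln}. With the Walsh--Hadamard transform all these matrices are real.
\end{remark}

\subsection{Gain From The Antennas}

Inequality \eqref{eq.inherit} gives no credit for additional antennas. The next
theorem does, for any precoders. It is proved in Appendix~\ref{app.ant}.

\begin{theorem}\label{th.ant}
Let $\bP$ be a fixed family of precoders with $\delta_k(\bP)\le1/2$, and let
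$k\le K\le N$. Suppose that
\[
\varepsilon:=\sqrt{\frac{(K/k)\,L+\ln(Nd)}{M}}\le c .
\]
Under Rayleigh fading, $\delta_K(\bB)\le\delta_k(\bP)+C\varepsilon$ with probability
at least $1-1/N$.
\end{theorem}

\begin{remark}\label{rm.adr}
Suppose that $\bP_n^H\bP_n=\bI$ and $\|\bP_i^H\bP_j\|\le\lambda$ for $i\ne j$. Ayaz,
Dirksen and Rauhut \cite{adr} proved the RIP for subgaussian channels when
$M\ge C(\log^2K+\lambda K)(d+\log N)$, and they expected the linear dependence on $d$
to be suboptimal. Since $\delta_k(\bP)\le(k-1)\lambda$, Theorem~\ref{th.ant} shows
that $M\ge C[\lambda KL+\ln(Nd)]$ suffices under Rayleigh fading.
\end{remark}

\begin{corollary}\label{co.sys}
Let $0<\delta\le1/2$. The FFT precoders give $\delta_K(\bB)\le\delta$ with
probability at least $1-3/N$ in each of the following cases.
\begin{enumerate}
\item[a)] The channels are arbitrary and $T\ge C\delta^{-2}K(d+L)$.
\item[b)] The fading is Rayleigh, $M\ge C\delta^{-2}\ln(Nd)$,
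$T\ge C\delta^{-2}(d+\ln N)$, and
\[
MT\ge C\delta^{-4}K(d+L+\ln M)\,L .
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Case a) follows from Corollary~\ref{co.rip} and \eqref{eq.inherit}. In case b), let
$k=\lceil C'\delta^{-2}KL/M\rceil$, where $C'$ is a large absolute constant and $C$
is large compared with $C'$. Then $k\le K$, and $K/k\le M$ gives
$\ln(eN/k)\le L+\ln M$. Corollary~\ref{co.rip} yields $\delta_k(\bP)\le\delta/2$. Its
hypothesis follows from the bound on $T$ if $k=1$, and from the bound on $MT$ if
$k>1$. The term added by Theorem~\ref{th.ant} is at most $\delta/2$.
\end{IEEEproof}

\subsection{A Necessary Condition For All Precoders}

\begin{theorem}\label{th.conv}
For any precoders and any channels, $\delta_K(\bB)\le1/2$ implies
\[
MT\ge c\,K\min\{T,d+L\}\min\{M,L\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\bv\in\CC^T$ and $\bw\in\CC^M$ be independent and uniform on the unit spheres.
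Let $X_n$ be the squared length of the projection of $\bv$ on the range of $\bP_n$,
and let $Y_n=|\bh_n^H\bw|^2/\|\bh_n\|_2^2$. Since
$\bP_n^H\bP_n=\bB_n^H\bB_n\succeq\bI/2$, we have
$\|\bB_n^H(\bv\otimes\bw)\|_2^2\ge X_nY_n/2$.

Put $p=\sqrt{K/N}$. Choose an event $\mathcal E_n$ of probability $p$, depending on
$\bv$, on which $X_n$ takes its largest values. Choose $\mathcal E_n'$, depending on
$\bw$, in the same way for $Y_n$. The numbers $x=\EE[X_n|\mathcal E_n]$ and
$y=\EE[Y_n|\mathcal E_n']$ do not depend on $n$. Let $S$ be the set of $n$ for which
both events occur, so that $\EE|S|=K$. Splitting $S$ into groups of at most $K$
users gives
\[
\frac12\sum_{n\in S}X_nY_n\le\frac32\Big(1+\frac{|S|}K\Big).
\]
Taking expectations, we obtain $Kxy\le6$.

We have $y\ge\EE Y_n=1/M$. Also $\Pr\{Y_n>t\}=(1-t)^{M-1}$ for $0\le t<1$, so
\[
y\ge1-p^{1/M}\ge\frac12\min\Big\{1,\frac{L-1}{2M}\Big\}.
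\]
Hence $y\ge c\min\{M,L\}/M$. Similarly $x\ge d/T$, and $x\ge1-p^{1/T}$ because $X_n$
is at least the squared projection of $\bv$ on one line. Hence
$x\ge c\min\{T,d+L\}/T$.
\end{IEEEproof}

A dictionary without Kronecker structure needs only order $K(d+L)$ rows. The
structure therefore costs a factor $\min\{M,L\}$ that no precoder can remove. For
$d=1$ and large $M$, this is the squared logarithm found in upper bounds for
Khatri--Rao products \cite{fj}. We can now state the scaling law.

\begin{theorem}\label{th.law}
Fix $a\in(0,1)$, and suppose that $K\le N^{1-a}$, $\max\{M,d\}\le N^{1/a}$ and
$T\ge C(d+\ln N)$. Define
\[
K^*=\frac{MT}{(d+\ln N)\min\{M,\ln N\}} .
\]
There are constants $c_a,C_a>0$, depending only on $a$, with the following
properties. If $K\le c_aK^*$, then under Rayleigh fading the FFT precoders give
$\delta_K(\bB)\le1/2$ with probability at least $1-3/N$. If $K\ge C_aK^*$, then
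$\delta_K(\bB)>1/2$ for all precoders and all channels.
\end{theorem}

\begin{IEEEproof}
Here $a\ln N\le L\le2\ln N$, and both $\ln M$ and $\ln(Nd)$ are at most
$(1+1/a)\ln N$. For the first claim, use case b) of Corollary~\ref{co.sys} if its
lower bound on $M$ holds. Otherwise $M$ is within a factor depending on $a$ of
$\min\{M,\ln N\}$, and case a) applies. The second claim follows from
Theorem~\ref{th.conv}.
\end{IEEEproof}

\subsection{Conditions For BOMP And Restarted ICBOMP}

Orthogonal matching pursuit is known to succeed under the RIP when it is allowed
extra iterations \cite{zhang}. Appendix~\ref{app.bomp} proves the block version that
we need. As in \cite{xie1}, the noise is measured by
$\tau=\max_n\|\bB_n^H\bz\|_2$.

\begin{proposition}\label{pr.bomp}
Suppose that $\delta_K(\bB)\le1/2$ and $N_a\le k\le K/873$. After $872k$ iterations,
the BOMP estimate satisfies $\|\hat\bs-\bs\|_2^2\le Ck\tau^2$. Moreover, there is an
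absolute constant $C'$ with the following property. If the code of each active user
corrects every error in $\bs_n$ of norm at most $C'\tau$, then restarted ICBOMP
decodes all packets.
\end{proposition}

A code that corrects $t_c$ symbol errors, used with a constellation of minimum
distance $l_{\min}$, meets this requirement when
$\rho_0\|\bh_n\|_2^2\,t_cl_{\min}^2\ge4C'^2\tau^2$. This condition does not involve
the number of active users.

\section{Discussions}\label{sec.disc}

\subsection{Comparison With Earlier Fast Constructions}

\begin{table}[ht]
\caption{RIP of order $K$ for signals of length $N$, with fixed $\delta$ and up to constants}
\label{tab}\centering
\begin{tabular}{llll}\hline
Construction & Rows $T$ & Time & Range\\\hline
Dense Gaussian & $K\log(eN/K)$ & $NT$ & all $K$\\
Subsampled Fourier \cite{hr} & $K\log^2K\log N$ & $N\log N$ & all $K$\\
Partial circulant \cite{kmr} & $K\log^2K\log^2N$ & $N\log N$ & all $K$\\
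\cite{al,ar,jain} & $K\log(eN/K)$ & $N\log N$ & $K$ below about $\sqrt N$\\
Corollary~\ref{co.rip} & $K\log(eN/K)$ & $N\log N+T\log^9T$ & all $K$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the case $M=d=1$. The multiple-access model explains the
improvement. Write $\bPhi\bx=\bA\bD_4\bff$, where $\bff$ is the output of the first
three transforms. This is a single-antenna system with precoders $\bA$, fading
$\bD_4$ and amplitudes $\bff$. Its fluctuations are governed by
$\|\bA\diag(\bff)\|$, which has the Gaussian size $T^{-1/2}$ if $\bff$ and all
vectors in the row space of $\bA$ have nearly minimal $4$-norm.

This is the mechanism of \cite{al}. It stops at $T$ of order $\sqrt Q$, because no
larger subspace of $\CC^Q$ has that property. We ask only that the vectors be
\emph{close} to vectors of small $4$-norm, which remains possible for $T$ almost as
large as $Q$. The two remainders have norms of order $\sqrt{u/Q}\ln^2Q$ and
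$\sqrt{T/Q}\ln^2Q$. Their product, multiplied by the normalization $\sqrt{Q/T}$, is
at most of order $\sqrt{u/T}$ under \eqref{eq.Q}.

\subsection{Scope Of The Results}

The results are scaling laws. The constants and the exponent $8$ are not optimized,
and \eqref{eq.Q} is far too demanding at the sizes simulated in \cite{xie1}. For
$T>N/\ln^8N$, the time in Remark~\ref{rm.cs} is near-linear, but we do not obtain
$O(N\log N)$.

Outside the regime of Theorem~\ref{th.law}, Corollary~\ref{co.sys} still matches
Theorem~\ref{th.conv} when $M\le L$ and $T\ge d+L$. It also matches in case b) when
$d+L\ge\ln M$. Logarithmic gaps remain elsewhere. Finally, Theorem~\ref{th.conv}
limits the RIP. It does not exclude larger loads under weaker requirements, such as
recovery of a typical active set.

\section{Conclusion}\label{sec.conc}

We determined the order of the number of users for which the Kronecker dictionary of
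precoded multiple access can be a restricted isometry, from one antenna to massive
arrays. Precoders built from six FFTs attain it. The same construction gives sensing
matrices and JL embeddings of optimal size with near-linear multiplication time,
without the square-root restriction of earlier constructions.

\appendices
\section{Proof of Theorem~\ref{th.jl}}\label{app.jl}

Put $\ell=\ln Q$ and $\eta_k=\ell^2\sqrt{k/Q}$. The \emph{$k$-head} of a vector $\bx$
keeps its $k$ entries of largest modulus, and the \emph{$k$-tail} keeps the others.
Let $\|\bx\|_{[k]}$ be the $2$-norm of the $k$-head. Every entry of the $k$-tail has
modulus at most $\|\bx\|_{[k]}/\sqrt k$. Below, $\xi$ is a vector of independent
uniform signs and $\bD=\diag(\xi)$. We begin with two known results.

\begin{result}[Talagrand's convex concentration; see \cite{ledoux}]\label{re.tal}
Let $f\ge0$ be convex and $\sigma$-Lipschitz on $\mathbb R^Q$. Let $\mu$ be a median,
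the mean, or the root mean square of $f(\xi)$. For every $u\ge1$,
\[
\Pr\{|f(\xi)-\mu|>C\sigma\sqrt u\}\le e^{-7u}.
\]
\end{result}

\begin{result}[{\cite{rv}; \cite[Lemma 12.36]{fr}}]\label{re.rv}
Let $f_k(\xi)$ be the maximum of $|\bv^H\bF^H\bD\bF\bv|$ over unit vectors $\bv$ with
at most $k$ nonzero entries. For $1\le k\le Q$, we have $\EE f_k(\xi)\le C\eta_k$.
\end{result}

We also use Hoeffding's inequality for complex coefficients,
\begin{equation}\label{eq.hoef}
\Pr\Big\{\Big|\sum_j\xi_jc_j\Big|>t\Big\}\le4\exp\Big(-\frac{t^2}{4\sum_j|c_j|^2}\Big).
\end{equation}
Call a Hermitian unitary matrix $\bW$ \emph{spreading} if its entries have modulus at
most $C_0\sqrt{\ell/Q}$, and $\|\bW\bv\|_{[k]}\le C_0\eta_k\|\bv\|_2$ for every $k$
and every $k$-sparse $\bv$. Here $C_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{le.spread}
The matrix $\bF^H\bD\bF$ is spreading with probability at least $1-1/(2Q)$.
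\end{lemma}

\begin{IEEEproof}
Each entry is a signed sum with $\sum_j|c_j|^2=1/Q$, so \eqref{eq.hoef} gives the
first property. The function $f_k(\xi)=\max_\bv|\sum_j\xi_j|(\bF\bv)_j|^2|$ is
convex. Its Lipschitz constant is at most
$\max_\bv\|\bF\bv\|_4^2\le\max_\bv\|\bF\bv\|_\infty\le\sqrt{k/Q}$.
Result~\ref{re.rv} and Result~\ref{re.tal} with $u=\ell$ give $f_k\le C\eta_k$ for
all $k$, except with probability $Q^{-6}$. Every $k\times k$ submatrix lies in a
principal submatrix of size at most $2k$, which gives the second property.
\end{IEEEproof}

\begin{lemma}\label{le.flat}
There is an absolute constant $C_1\ge C_0$ with the following property. If $\bW$ is
spreading, $\|\bx\|_2=1$ and $1\le k\le Q$, then $\|\bW\bD\bx\|_{[k]}\le C_1\eta_k$
with probability at least $1-e^{-7k}$.
\end{lemma}

\begin{IEEEproof}
The $k$-head of $\bx$ contributes at most $C_0\eta_k$ for every $\xi$. Let $\bx'$ be
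the $k$-tail, and consider the convex function
$f(\xi)=\|\bW(\xi\circ\bx')\|_{[k]}$. By \eqref{eq.hoef} and the bound on the entries
of $\bW$,
\[
\EE f\le\sqrt k\,\EE\|\bW\bD\bx'\|_\infty\le C\ell\sqrt{k/Q}\le C\eta_k .
\]
The Lipschitz constant of $f$ is at most the maximum of $\|\bx'\circ\bW\bv\|_2$ over
$k$-sparse unit vectors $\bv$. Splitting $\bW\bv$ into its $k$-head and $k$-tail
bounds this by
\[
\|\bx'\|_\infty C_0\eta_k+\|\bx'\|_2\,C_0\eta_k/\sqrt k\le2C_0\eta_k/\sqrt k .
\]
Now apply Result~\ref{re.tal} with $u=k$.
\end{IEEEproof}

Lemma~\ref{le.flat} loses logarithms. The next lemma moves the loss into a remainder
of small norm. Define the closed convex set
\[
\cK=\big\{\ba\in\CC^Q:\ \|\ba\|_4\le2Q^{-1/4},\ \|\ba\|_\infty\le4\sqrt{\ell/Q}\big\}.
\]

\begin{lemma}\label{le.four}
If $\|\bg\|_2\le1$ and $\|\bg\|_{[k]}\le C_1\eta_k$, then with probability at least
$1-e^{-7k}$ the Euclidean distance from $\bF\bD\bg$ to $\cK$ is at most $C\eta_k$.
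\end{lemma}

\begin{IEEEproof}
Let $\bg'$ be the $k$-tail of $\bg$. Replacing $\bg$ by $\bg'$ changes the distance
by at most $C_1\eta_k$. Each entry of $\bF\bD\bg'$ is a signed sum with
$\sum_j|c_j|^2\le1/Q$, so $\EE\|\bF\bD\bg'\|_4^4\le3/Q$. Markov's inequality and
\eqref{eq.hoef} give
\[
\Pr\{\bF\bD\bg'\notin\cK\}\le3/16+4Q^{-3}\le1/4 .
\]
Thus the convex function $\xi\mapsto\dist(\bF(\xi\circ\bg'),\cK)$ has median zero.
Its Lipschitz constant is at most $\|\bg'\|_\infty\le C_1\eta_k/\sqrt k$. Apply
Result~\ref{re.tal} with $u=k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th.jl}]
By Lemma~\ref{le.spread}, both $\bW_2=\bF^H\bD_2\bF$ and $\bW_6=\bF^H\bD_6\bF$ are
spreading with probability at least $1-1/Q$. Fix such a pair, and write
\[
\bPhi\bx=\bA\bD_4\bff,\qquad \bA=\sqrt{Q/T}\,\bR\bW_6\bD_5\bF^H,\qquad
\bff=\bF\bD_3\bg,\qquad \bg=\bW_2\bD_1\bx .
\]
Let $k=\lceil u\rceil\le T$. The hypothesis $Q\ge T\ell^8$ gives
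\begin{equation}\label{eq.small}
\ell^2\eta_k\le\sqrt{k/T}\le1 .
\end{equation}

\emph{Step 1: the row space of $\bA$.} For a unit vector $\bv\in\CC^T$, the vector
$\bR^H\bv$ is $T$-sparse, so $\|\bW_6\bR^H\bv\|_{[T]}\le C_0\eta_T$. Take a $1/2$-net
of the unit sphere of $\CC^T$ with at most $25^T$ points. Apply Lemma~\ref{le.four}
to $\bW_6\bR^H\bv$ at each point, with $T$ in place of $k$ and with the signs
$\bD_5$. The total failure probability is at most $25^Te^{-7T}\le e^{-3k}$.

Every unit vector is a series $\sum_{j\ge0}\alpha_j\bv_j$ with net points $\bv_j$ and
$0\le\alpha_j\le2^{-j}$. Since $\cK$ is closed, convex and contains zero,
$\bF\bD_5\bW_6\bR^H\bv$ is within $C\eta_T$ of $2\cK$ for \emph{every} unit $\bv$.
Therefore $\bA^H\bv=\ba_\bv+\bb_\bv$, where
\[
\|\ba_\bv\|_4\le4Q^{1/4}/\sqrt T,\qquad \|\ba_\bv\|_\infty\le8\sqrt{\ell/T},\qquad
\|\bb_\bv\|_2\le C\ell^2 .
\]
Fix such an $\bA$. Since $\|\bA\diag(\bw)\|=\max_\bv\|\bw\circ\bA^H\bv\|_2$,
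H\"older's inequality gives
\begin{align}
\|\bA\diag(\bw)\|&\le8/\sqrt T+C\ell^{5/2}/\sqrt Q\le C/\sqrt T
 &&\text{for }\bw\in\cK,\label{eq.A1}\\
\|\bA\diag(\bw)\|&\le8\sqrt{\ell/T}\,\|\bw\|_2+C\ell^2\|\bw\|_\infty
 &&\text{for all }\bw.\label{eq.A2}
\end{align}
Also $\|\bA^H\bv\|_{[T]}\le8\sqrt\ell+C\ell^2$, so by duality
\begin{equation}\label{eq.A3}
\|\bA\bw\|_2\le C\ell^2\|\bw\|_2\qquad\text{for $T$-sparse }\bw .
\end{equation}
Let $\bTh$ be the diagonal matrix of the column norms of $\bA$. Then
$\|\bTh\|\le C\ell^2$ by \eqref{eq.A3}, and $\Tr\bTh^2=Q$ because
$\bA\bA^H=(Q/T)\bI$.

\emph{Step 2: the vector $\bff$.} By Lemma~\ref{le.flat}, the unit vector $\bg$
satisfies $\|\bg\|_{[k]}\le C_1\eta_k$, except with probability $e^{-7k}$. Fix such a
$\bg$. By Lemma~\ref{le.four}, except with probability $e^{-7k}$ over $\bD_3$,
\begin{equation}\label{eq.f1}
\bff=\ba+\bb,\qquad \ba\in\cK,\qquad \|\bb\|_2\le C\eta_k .
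\end{equation}
Let $\bg'$ be the $k$-tail of $\bg$. The convex function
$\xi\mapsto\|\bTh\bF(\xi\circ\bg')\|_2$ has Lipschitz constant at most
$C\ell^2\eta_k/\sqrt k$. Its mean square is $\|\bg'\|_2^2\Tr\bTh^2/Q=\|\bg'\|_2^2$.
Since $\|\bg-\bg'\|_2\le C_1\eta_k$, Result~\ref{re.tal} and \eqref{eq.small} show
that, except with probability $e^{-7k}$ over $\bD_3$,
\begin{equation}\label{eq.f2}
\big|\|\bTh\bff\|_2-1\big|\le C\ell^2\eta_k\le C\sqrt{k/T}.
\end{equation}

\emph{Step 3: the signs $\bD_4$.} Fix $\bff$ satisfying \eqref{eq.f1} and
\eqref{eq.f2}. Let $\bb'$ be the $T$-tail and $\bb''$ the $T$-head of $\bb$, and put
$\bw=\ba+\bb'$, so that $\bff=\bw+\bb''$. By \eqref{eq.A3} and \eqref{eq.small}, for
every $\bD_4$,
\begin{equation}\label{eq.head}
\|\bA\bD_4\bb''\|_2+\|\bTh\bb''\|_2\le C\ell^2\eta_k\le C\sqrt{k/T}.
\end{equation}
Since $\|\bb'\|_\infty\le C\eta_k/\sqrt T$, the bounds \eqref{eq.A1}, \eqref{eq.A2}
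and \eqref{eq.small} give
\[
\|\bA\diag(\bw)\|\le C/\sqrt T+C\ell^2\eta_k/\sqrt T\le C/\sqrt T .
\]
The convex function $\xi\mapsto\|\bA\diag(\bw)\xi\|_2$ is thus
$(C/\sqrt T)$-Lipschitz, and its root mean square is $\|\bTh\bw\|_2$. By
Result~\ref{re.tal}, except with probability $e^{-7k}$,
\[
\big|\|\bA\bD_4\bw\|_2-\|\bTh\bw\|_2\big|\le C\sqrt{k/T}.
\]
Together with \eqref{eq.f2} and \eqref{eq.head}, this gives
$|\|\bPhi\bx\|_2-1|\le C\sqrt{k/T}$. The total failure probability is at most
$e^{-3k}+4e^{-7k}\le e^{-u}$, and $k\le2u$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th.ant}}\label{app.ant}

We need three standard facts about Gaussian matrices.

\begin{result}[See \cite{ledoux,fr}]\label{re.gauss}
Let $\bG$ be an $a\times b$ matrix with i.i.d.\ $\mathcal{CN}(0,1)$ entries.
\begin{enumerate}
\item[i)] If a closed set contains $\bG$ with probability at least $1/2$, then the
Frobenius distance from $\bG$ to this set exceeds $r$ with probability at most
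$e^{-r^2}$.
\item[ii)] $(\EE\|\bG\|^{2p})^{1/(2p)}\le C\sqrt{a+b+p}$ for $p\ge1$.
\item[iii)] If $b=1$ and $0<t\le1$, then
$\Pr\{|\|\bG\|_F^2/a-1|>t\}\le2e^{-cat^2}$.
\end{enumerate}
\end{result}

A net over the packets would cost a factor $d$ in the number of antennas. We avoid
it by a moment method with matrix coefficients, in the tradition of
\cite{ht,buchholz}. The following device bounds the terms that arise.

Consider a sum $\sum\bY_1\cdots\bY_q$ over several indices, where each matrix $\bY_t$
depends on some of them. Give each index an auxiliary space with an orthonormal basis
consisting of $\be_0$ and one vector $\be_j$ for each value $j$ of the index. If the
index occurs in $\bY_t$ with value $j$, let it act on its space as
\[
\be_0\be_j^H,\qquad \be_j\be_j^H,\qquad \be_j\be_0^H\qquad\text{or}\qquad\be_0\be_0^H,
\]
according as $\bY_t$ is the first, an intermediate, the last, or the only factor in
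which it occurs. Otherwise let it act as the identity. Let $\hat\bY_t$ be the
Kronecker product of $\bY_t$ with these operators, summed over the indices occurring
in $\bY_t$. Thus a first occurrence forms a block row, an intermediate one a block
diagonal, and a last one a block column.

\begin{lemma}\label{le.index}
$\|\sum\bY_1\cdots\bY_q\|\le\prod_t\|\hat\bY_t\|$.
\end{lemma}

\begin{IEEEproof}
In the product $\hat\bY_1\cdots\hat\bY_q$, a term vanishes unless each index has the
same value at all its occurrences. The original sum is therefore the block of this
product in which every auxiliary row and column label is $\be_0$.
\end{IEEEproof}

Put $\tilde\bB_n=\bP_n\otimes\bh_n/\sqrt M$, $\Lambda=\lceil K/k\rceil$ and
$p=\lceil\ln(Nd)\rceil$. Then $\Lambda+p\le2\varepsilon^2M\le M$. Splitting a set $J$
into groups of at most $k$ users shows that
\begin{equation}\label{eq.frame}
\Big\|\sum_{j\in J}\bP_j\bP_j^H\Big\|\le\frac32\Big\lceil\frac{|J|}k\Big\rceil .
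\end{equation}

\begin{lemma}\label{le.mom}
Let $S$ and $J$ be disjoint, with $|S|=k$ and $|J|\le K$. Fix channels with
$\|\bh_i\|_2^2\le2M$ for $i\in S$, and put $\bV=\tilde\bB_S$ and $\bX=\tilde\bB_J$.
With expectations taken over the channels in $J$,
\[
\EE\|\bV^H\bX\|\le C\varepsilon,\qquad
\EE\|\bX^H\bX-\EE\bX^H\bX\|\le C\varepsilon .
\]
\end{lemma}

\begin{IEEEproof}
\emph{First bound.} By \eqref{eq.inherit}, $\|\bV\|^2\le3$. The $j$-th block of
$\bV^H\bX$ is $\bZ_j=\sum_mh_{mj}\bGam_{jm}$, where
$\bGam_{jm}=\bV^H(\bP_j\otimes\be_m)/\sqrt M$ and $\be_m$ runs over the standard basis
of $\CC^M$. We have
\begin{align*}
\sum_m\bGam_{jm}\bGam_{jm}^H&=\frac1M\bV^H(\bP_j\bP_j^H\otimes\bI)\bV,\\
\sum_m\bGam_{jm}^H\bGam_{jm}&=\frac1M\sum_{i\in S}\frac{\|\bh_i\|_2^2}M\,
\bP_j^H\bP_i\bP_i^H\bP_j .
\end{align*}
By \eqref{eq.frame}, both matrices have norm at most $5/M$, and
$\|\sum_{j,m}\bGam_{jm}\bGam_{jm}^H\|\le5\Lambda/M$. Wick's formula for complex
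Gaussian variables gives
\[
\EE\Tr\Big(\sum_j\bZ_j\bZ_j^H\Big)^p
=\sum_\pi\Tr\sum\prod_{t=1}^p\bGam_{j_tm_t}\bGam_{j_tm_{\pi(t)}}^H .
\]
Here $\pi$ runs over the permutations of $[p]$. The inner sum is over
$m_1,\dots,m_p$ and over one user index for each cycle of $\pi$.

Apply Lemma~\ref{le.index}. Each antenna index occurs in exactly two factors, and
both belong to the same cycle. The first factor of a cycle becomes the block row of
all $\bGam_{jm}$, and the last becomes the block column of all $\bGam_{jm}^H$. Each
has norm at most $\sqrt{5\Lambda/M}$. Every other factor is block diagonal in $j$ and
a block row or column in $m$, so its norm is at most $\sqrt{5/M}$. Writing $\#\pi$
for the number of cycles, we get
\[
\EE\|\bV^H\bX\|^{2p}\le Nd\Big(\frac5M\Big)^p\sum_\pi\Lambda^{\#\pi}
\le Nd\Big(\frac{5(\Lambda+p)}M\Big)^p ,
\]
because $\sum_\pi\Lambda^{\#\pi}=\Lambda(\Lambda+1)\cdots(\Lambda+p-1)$. Taking the
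$2p$-th root proves the first bound.

\emph{Second bound.} Let $\bX'$ be an independent copy of $\bX$. The matrices
$(\bX\pm\bX')/\sqrt2$ are again independent copies of $\bX$, so Jensen's inequality
gives
\[
\EE\|\bX^H\bX-\EE\bX^H\bX\|\le\EE\|\bX^H\bX-\bX'^H\bX'\|\le2\,\EE\|\bX^H\bX'\| .
\]
Put $\bA_j=\frac23\bP_j\bP_j^H$. Then $\mathbf 0\preceq\bA_j\preceq\bI$ and
$\|\sum_{j\in J}\bA_j\|\le\Lambda$. Since
$\bX\bX^H=\frac3{2M}\sum_j\bA_j\otimes\bh_j\bh_j^H$, Wick's formula gives
\begin{equation}\label{eq.wick}
\EE\Tr(\bX\bX^H\bX'\bX'^H)^p=\Big(\frac3{2M}\Big)^{2p}\sum_\pi M^{\omega(\pi)}
\Tr\sum\bA_{j_1}\cdots\bA_{j_{2p}} .
\end{equation}
Now $\pi$ runs over the parity-preserving permutations of $[2p]$, and the inner sum
has one user index for each cycle. The number $\omega(\pi)$ of free antenna indices
depends only on $\pi$.

In Lemma~\ref{le.index}, a fixed point of $\pi$ contributes at most $\Lambda$. The
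first and last factors of a longer cycle each contribute at most
$\|\sum_j\bA_j^2\|^{1/2}\le\sqrt\Lambda$, and its other factors at most $1$. The
inner sum has rank at most $Nd$, so its trace has modulus at most $Nd\,\Lambda^{\#\pi}$.

Let $\bG$ and $\bG'$ be independent $M\times\Lambda$ standard complex Gaussian
matrices. The same expansion, with $\Lambda$ scalar coefficients equal to one, reads
\[
\sum_\pi M^{\omega(\pi)}\Lambda^{\#\pi}=\EE\Tr(\bG\bG^H\bG'\bG'^H)^p
\le\Lambda\,\EE\|\bG^H\bG'\|^{2p}.
\]
Projecting $\bG'$ on the range of $\bG$ gives $\|\bG^H\bG'\|\le\|\bG\|\|\bG''\|$,
where $\bG''$ is a $\Lambda\times\Lambda$ standard complex Gaussian matrix
independent of $\bG$. Since $\Lambda\le N$, \eqref{eq.wick} and
Result~\ref{re.gauss}\,ii) yield
\[
\EE\|\bX^H\bX'\|\le\frac CM(N^2d)^{1/(2p)}\sqrt{M(\Lambda+p)}\le C\varepsilon .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th.ant}]
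By \eqref{eq.inherit} we may assume $K>k$. By Result~\ref{re.gauss}\,iii), except
with probability $N^{-2}$,
\begin{equation}\label{eq.norms}
\big|\|\bh_n\|_2^2/M-1\big|\le C\varepsilon\le1/2\qquad\text{for all }n .
\end{equation}

Fix disjoint sets $S$ and $J$ of sizes $k$ and $K-k$, and condition on channels in
$S$ that satisfy \eqref{eq.norms}. Call an $M\times|J|$ channel matrix \emph{good} if
the matrix $\bX$ built from it satisfies
\begin{equation}\label{eq.good}
\|\tilde\bB_S^H\bX\|\le C\varepsilon,\qquad
\|\bX^H\bX-\diag(\bP_j^H\bP_j)_{j\in J}\|\le C\varepsilon .
\end{equation}
By Lemma~\ref{le.mom} and Markov's inequality, the good set has probability at least
$1/2$ when $C$ is large. By Result~\ref{re.gauss}\,i), except with probability
$e^{-4KL}$, the true channel matrix of $J$ is a good matrix plus a matrix $\bE$ with
$\|\bE\|_F^2\le4KL$. There are at most $2^K\binom NK\le e^{2KL}$ pairs $(S,J)$, and
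$KL\ge\ln(eN)$. Hence, with probability at least $1-1/N$, \eqref{eq.norms} holds and
this decomposition exists for all pairs.

Let $\bs$ be a unit vector supported on a set of $K$ blocks. Let $S$ index the $k$
blocks of largest norm and $J$ the others, so that $\|\bs_j\|_2^2\le1/k$ for
$j\in J$. Let $\bY$ be the matrix with columns $\bP_j\bs_j$, $j\in J$. By
\eqref{eq.frame},
\[
\|\bY\|^2\le\Big\|\sum_{j\in J}\|\bs_j\|_2^2\,\bP_j\bP_j^H\Big\|
\le\int_0^{1/k}\frac32\Big(1+\frac{|\{j\in J:\|\bs_j\|_2^2>t\}|}k\Big)dt\le\frac3k .
\]
With $\bX$ built from the good matrix of this pair,
\[
\|\tilde\bB\bs-\tilde\bB_S\bs_S-\bX\bs_J\|_2=\frac{\|\bY\bE^T\|_F}{\sqrt M}
\le\sqrt{\frac{12KL}{kM}}\le C\varepsilon .
\]
By \eqref{eq.inherit} and \eqref{eq.norms}, $\|\tilde\bB_S\bs_S\|_2^2$ differs from
$\|\bs_S\|_2^2$ by at most $\delta_k(\bP)\|\bs_S\|_2^2+C\varepsilon$. By
\eqref{eq.good}, $\|\bX\bs_J\|_2^2$ differs from $\|\bs_J\|_2^2$ by at most
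$\delta_k(\bP)\|\bs_J\|_2^2+C\varepsilon$, and the cross term is at most
$C\varepsilon$. Therefore
\[
\big|\|\tilde\bB\bs\|_2^2-1\big|\le\delta_k(\bP)+C\varepsilon .
\]
Finally, $\bB_n=\tilde\bB_n\sqrt M/\|\bh_n\|_2$. By \eqref{eq.norms}, this rescaling
changes the restricted isometry constant by at most $C\varepsilon$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{pr.bomp}}\label{app.bomp}

Let $t=872k$, and let $\Sigma$ contain the active users and all users selected in $t$
iterations. Then $|\Sigma|\le873k\le K$. Replace $\bz$ by its projection $\be$ on the
range of $\bB_\Sigma$. This changes neither the estimates nor the correlations of the
blocks in $\Sigma$, and $\|\be\|_2^2\le2|\Sigma|\tau^2$. Let $\br_i$ be the resulting
residual after $i$ iterations. It suffices to show $\|\br_t\|_2\le2\|\be\|_2$, because
the RIP then gives $\|\hat\bs-\bs\|_2^2\le18\|\be\|_2^2$.

Suppose instead that $\|\br_t\|_2>2\|\be\|_2$, so that the same holds for all earlier
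residuals. Let $U_i$ be the set of active users not selected in the first $i$
iterations, and let $a_i=\sum_{n\in U_i}\|\bs_n\|_2$. From
$\|\br_i\|_2^2=\br_i^H(\bB_{U_i}\bs_{U_i}+\be)$ we get $a_i>0$ and
\[
\max_{n\in U_i}\|\bB_n^H\br_i\|_2\ge\|\br_i\|_2^2/(2a_i).
\]
Since $\|\bB_n\|^2\le3/2$, it follows that
$\|\br_{i+1}\|_2^2\le\|\br_i\|_2^2-\|\br_i\|_2^4/(6a_i^2)$. As in \cite{dt}, taking
reciprocals gives $\|\br_{i+j}\|_2^2\le6a_i^2/j$. The RIP now yields
\begin{equation}\label{eq.decay}
\|\bs_{U_{i+j}}\|_2^2\le2\big(\|\br_{i+j}\|_2+\|\be\|_2\big)^2\le27a_i^2/j
\qquad(i+j\le t).
\end{equation}

For $0<x\le a_0$, let $\theta(x)$ be the least $\theta$ such that the block norms not
exceeding $\theta$ sum to at least $x$. This function is nondecreasing, and it
satisfies $\int_0^{a_0}dx/\theta(x)\le k$ and $\theta(a_i/4)\le a_i$. With
$\theta=\theta(a_i/4)$, the block norms below $\theta$ sum to less than $a_i/4$. So
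\eqref{eq.decay} gives $a_{i+j}\le a_i/4+27a_i^2/(j\theta)$. Thus $a_i$ is halved
within
\[
\Big\lceil\frac{108a_i}\theta\Big\rceil\le\frac{109a_i}\theta
\le872\int_{a_i/8}^{a_i/4}\frac{dx}{\theta(x)}
\]
iterations. The intervals belonging to successive halvings do not overlap. Hence any
number of halvings fits into $872k$ iterations, which contradicts $a_t>0$. This proves
the error bound.

By this bound, if $C'$ is large enough, at most $k/2$ active users have an error
greater than $C'\tau$. All others are decoded and cancelled exactly, and the noise
$\bz$ is unchanged. The next round therefore starts with at most $\lfloor k/2\rfloor$
active users, and the claim follows by induction.\hfill$\blacksquare$

\end{document}
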